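\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmin}{d_{\min}}

\title{A Short Proof of the Acceptance Limit for Function-Space MCMC in Wide Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pezzetti, Favaro and Peluchetti showed that the preconditioned Crank--Nicolson sampler, applied to the reparametrised posterior of a Bayesian neural network, has acceptance probability tending to one as the network widens. Their argument quotes the convergence of the empirical kernel, which is delicate in their setting because the activation may be discontinuous and the limiting kernel singular. We give a proof of about one page that includes this step. Measuring the error of the kernel in relative terms reduces it to one inequality between Gaussian densities. The proof covers any fixed depth and dataset, any relative growth of the widths, and any stepsize. It also yields the marginal version of the theorem and, under a growth bound on the derivative of the activation, the Langevin version. An example shows that the Langevin version needs a condition on the derivative.
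\end{abstract}

\section{Introduction}

Bayesian neural networks (BNNs) express predictive uncertainty through a posterior distribution over their weights. Sampling from this posterior is difficult, since the usual Markov chain Monte Carlo (MCMC) proposals must take smaller steps as the number of weights grows. Wide networks, however, have a simple structure. Their outputs approach a Gaussian process \citep{neal,lee}, and after a change of variables in the readout layer their posterior approaches the Gaussian prior \citep{hron}. The preconditioned Crank--Nicolson (pCN) sampler and its Langevin variant (pCNL) are designed for targets of this kind \citep{cotter}. The main theorem of \citet[Theorem 2.1]{pfp} states that, at any fixed stepsize, the pCN acceptance probability tends to one as the smallest width tends to infinity.

Their proof expands the Metropolis--Hastings ratio in terms of the empirical kernel, that is, the Gram matrix of the last hidden layer. It then quotes the convergence of this kernel to a constant. That step contains the difficulty, because the activation is subject only to a growth bound. Direct arguments are available under further restrictions. \citet{hanin} treats absolutely continuous activations of polynomial growth, \citet{agazzi} obtain rates for Lipschitz activations, and \citet{long} allow measurable activations but a single input. For general data and the full class of activations, the result known to us is the Master Theorem of \citet[Theorem 5.4]{yang}. That theorem covers many other architectures as well. Its proof uses Gaussian conditioning, limits of pseudo-inverses, and a simultaneous induction on empirical moments and on a ``core set'' of variables.

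\subsection{Our contributions}

We prove the theorem of \citet{pfp} without quoting any result on wide networks. We keep the reduction to the empirical kernel, which comes from their paper and from \citet{hron}. The simplification lies in the choice of induction hypothesis for the kernel $\hat K_l$ of layer $l$ and its limit $K_l$. We show that, with high probability,
\[
(1-\eta)K_l\preceq \hat K_l\preceq(1+\eta)K_l
\]
in the positive semidefinite order. All the covariances in such an interval give Gaussian densities on the same subspace, bounded by a multiple of one Gaussian density. Dominated convergence and a moment bound for independent variables then pass the hypothesis to the next layer. No regression on earlier variables, core set, truncation or smoothing is needed, and singular kernels and unequal widths are not separate cases.

Several ingredients are borrowed. Conditioning on the previous layer is standard \citep{lee,hanin}. The closest argument is that of \citet{long}, who handle a rough activation by comparing one-dimensional Gaussian laws, using truncation and total variation. The observation that null vectors of $K_l$ are exact null vectors of $\hat K_l$ is a simple form of the rank and zero stability in \citet[Appendix H]{yang}.

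The same induction gives the two companion theorems of \citet{pfp}. The marginal version follows at once. For pCNL we add a growth bound on the derivative of the activation, and we show that the statement is false if the derivative is unrestricted.

\subsection{Organization of the paper}

Section \ref{sec:method} introduces the model and states the results for pCN and pCNL. Section \ref{sec:marginal} treats the marginal sampler, and Section \ref{sec:discussion} discusses the scope of the argument. The proofs are in Appendix \ref{app:proofs}, and the main theorem needs only Appendix \ref{app:main}. Appendix \ref{app:examples} gives two examples concerning the hypotheses. Theorems are numbered as in \citet{pfp}.

\section{Method}\label{sec:method}

\subsection{Notations and preliminaries}

Fix inputs $X\in\R^{n\times m}$, responses $y\in\R^n$, a depth $L\ge1$, a noise level $\sigma>0$, and weight and bias scales $s_l,b_l\ge0$ for $0\le l\le L$. Only the hidden widths $d_1,\dots,d_L$ vary, and $\dmin$ is their minimum. With $d_0=m$ and $G_0=X$, the network is defined on the data by
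\[
\Psi_l=\Bigl[\frac{s_l}{\sqrt{d_l}}\,G_l,\ b_l\one\Bigr]\quad(0\le l\le L),
\qquad
Z_l=\Psi_{l-1}W_l,\quad G_l=\psi(Z_l)\quad(1\le l\le L).
\]
Here $\one\in\R^n$ is the vector of ones, and the last row of $W_l\in\R^{(d_{l-1}+1)\times d_l}$ holds the biases. The activation $\psi$ acts entrywise. As in \citet{pfp}, it is any Borel function such that
\begin{equation}\label{eq:growth}
|\psi(x)|\le\exp\bigl(C|x|^{2-\epsilon}+c\bigr)\qquad\text{for some }C,c>0\text{ and }\epsilon\in(0,2].
\end{equation}
We use only the consequence that $\psi$ has finite moments of all orders under every centred Gaussian law.

The hidden weights $W=(W_1,\dots,W_L)$ and the readout weights $w\in\R^{d_L+1}$ have the joint prior $\gamma=\N(0,I_D)$, and $y\mid W,w\sim\N(\Psi_Lw,\sigma^2I_n)$. The empirical kernel is $\hat K=\Psi_L\Psi_L^\top$. The reparametrisation of \citet{hron} is
\begin{equation}\label{eq:repar}
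\phi=\bigl(W,\ \Sigma^{-1/2}(w-\mu)\bigr),\qquad
\Sigma=(I+\sigma^{-2}\Psi_L^\top\Psi_L)^{-1},\qquad
\mu=\sigma^{-2}\Sigma\Psi_L^\top y.
\end{equation}
We write $\pi$ for the posterior law of $\phi$.

For fixed $W$ the model is a Gaussian linear regression, so $y\mid W\sim\N(0,\sigma^2I_n+\hat K)$ and $w\mid W,y\sim\N(\mu,\Sigma)$ \citep[Chapter 2]{rw}. Under $\pi$, the last block of $\phi$ is therefore standard Gaussian and independent of $W$. Bayes' rule for $W$ gives
\begin{equation}\label{eq:density}
r(\phi):=\frac{d\pi}{d\gamma}(\phi)=\frac{\Lambda(\hat K)}{\E_\gamma\Lambda(\hat K)},
\qquad
\Lambda(A)=\frac{\exp\bigl(-\frac12y^\top(\sigma^2I_n+A)^{-1}y\bigr)}{\sqrt{\det(\sigma^2I_n+A)}}.
\end{equation}
On positive semidefinite matrices, $\Lambda$ is smooth and $0<\Lambda\le\sigma^{-n}$.\footnote{The ratio displayed by \citet{pfp} has $1/\Lambda$ in place of $\Lambda$. This does not affect its limit.}

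We call an event \emph{rare} if, for every $p\ge1$, its probability is $O(\dmin^{-p})$ with a constant independent of the widths. We say that $U$ tends \emph{rapidly} to a constant $u$ if $\{\|U-u\|>\eta\}$ is rare for every $\eta>0$. For matrices, $\|\cdot\|$ is the operator norm. By the union bound, rapid convergence is preserved by continuous functions of finitely many variables. It implies convergence in probability, and convergence in mean for bounded variables. By the Borel--Cantelli lemma, it also implies almost sure convergence, under any coupling, along every sequence of networks in which $\dmin$ grows at least like a positive power of the index.

\subsection{Function-space MCMC}

From the state $\phi$, the pCN sampler with stepsize $\beta\in[0,1]$ proposes
\begin{equation}\label{eq:pcn}
\phi^*=\sqrt{1-\beta^2}\,\phi+\beta\xi,\qquad \xi\sim\N(0,I_D)\text{ independent of }\phi.
\end{equation}
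If $\phi\sim\gamma$, then $(\phi,\phi^*)$ and $(\phi^*,\phi)$ are centred Gaussian vectors with the same covariance. Hence $\phi^*\sim\gamma$, the proposal is reversible for $\gamma$, and the Metropolis--Hastings acceptance probability for the target $\pi$ is
\begin{equation}\label{eq:acc}
a(\phi^*\mid\phi)=\min\{1,\ r(\phi^*)/r(\phi)\},
\end{equation}
as in \citet{cotter}.

The statement in \citet{pfp} leaves the law of $\phi$ and the mode of convergence implicit. It cannot hold at every deterministic state (Appendix \ref{app:state}). We prove it under the prior, at stationarity, and at every iteration of the chain.

\begin{theorem}\label{thm:pcn}
Assume \eqref{eq:growth}. Start the pCN chain for $\pi$ from either $\gamma$ or $\pi$. Let $\phi$ be its state after $t\ge0$ steps, and let $\phi^*$ be the next proposal. Then, as $\dmin\to\infty$,
\[
a(\phi^*\mid\phi)\longrightarrow1
\]
rapidly, uniformly in $\beta\in[0,1]$ and in $t$.
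\end{theorem}

Here is an outline of the proof, which is given in full in Appendix \ref{app:main}. Under $\gamma$, the kernel of each layer is an average over conditionally independent Gaussian vectors whose covariance is the previous kernel. Induction shows that $\hat K$ tends to a constant, so $r\to1$. Both $\phi$ and $\phi^*$ have law $\gamma$, so \eqref{eq:acc} tends to one. Since $r$ is bounded, the conclusion passes to $\pi$.

An induction on the absolute error $\|\hat K_l-K_l\|$ alone would fail. For example, if $\psi$ is the sign function, then $\E_{z\sim\N(0,A)}\psi(z)^2$ equals $0$ at $A=0$ and $1$ at every $A>0$. A bound on the relative error excludes such changes of rank.

We turn to pCNL. Let $g(\phi)=\nabla_\phi\log\Lambda(\hat K)$ be the gradient of the log-likelihood in the coordinates \eqref{eq:repar}, computed by the chain rule. For $\delta\in(0,2)$ the proposal is
\begin{equation}\label{eq:pcnl}
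\phi^*=\frac{(2-\delta)\phi+2\delta g(\phi)+\sqrt{8\delta}\,\xi}{2+\delta},
\end{equation}
and it is accepted by the Metropolis--Hastings rule. At a kink, such as that of the ReLU, $\psi'$ may be given any fixed value.

\begin{theorem}\label{thm:pcnl}
Assume that both $\psi$ and $\psi'$ are Borel and satisfy \eqref{eq:growth}, and fix $\delta\in(0,2)$. For the pCNL chain started from $\gamma$ or $\pi$, the acceptance probability after $t$ steps tends to one rapidly as $\dmin\to\infty$, uniformly in $t\ge0$.
\end{theorem}

The proof, in Appendix \ref{app:pcnl}, applies the same induction to the network together with its derivative in the direction of the proposal noise. Derivatives with respect to the inputs are carried through the layers in a similar way by \citet{favaro}, and the vanishing of $g$ in wide networks was studied by \citet{hron}. The condition on $\psi'$ does not appear in \citet{pfp}. Appendix \ref{app:derivative} shows that it cannot simply be omitted.

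\section{Marginal-conditional decomposition}\label{sec:marginal}

By \eqref{eq:density}, the last block of $\phi$ can be drawn exactly and independently of $W$. It is therefore enough to run a chain on the hidden weights.

\begin{theorem}\label{thm:marginal}
Assume \eqref{eq:growth}. The conclusion of Theorem \ref{thm:pcn} holds for the pCN chain that targets the marginal posterior of $W$, started from the prior or the posterior of $W$.
\end{theorem}

The deduction from Theorem \ref{thm:pcn} is in Appendix \ref{app:marginal}.

\section{Discussion}\label{sec:discussion}

The proof uses two features of the model. The neurons of a layer are independent and Gaussian given the previous layer, and the marginal likelihood is a bounded, positive, continuous function of the last kernel. Regularity of the activation is irrelevant for pCN, because the continuity needed in the induction is supplied by the Gaussian density. It matters for pCNL, whose proposal contains $\psi'$.

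\subsection{Future work}

The constants in our bounds depend on the data and the depth, in part through the smallest positive eigenvalues of the limiting kernels. Making this dependence explicit would indicate how fast the sample size may grow with the width. \citet{tiwary} obtain conditions of this kind for functional inequalities of classification posteriors with bounded smooth activations. Our argument also does not cover weights shared between layers, which the theory of \citet{yang} does.

\appendix

\section{Proofs and derivations}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:pcn}}\label{app:main}

For $K\succeq0$, let $B_\eta(K)$ be the set of symmetric matrices $A$ with $(1-\eta)K\preceq A\preceq(1+\eta)K$. Each such $A$ satisfies $\|A-K\|\le\eta\|K\|$.

\begin{lemma}\label{lem}
Fix a $k\times k$ matrix $K_0\succeq0$. Fix Borel maps $H_1,\dots,H_L$ from $\R^k$ to the positive semidefinite $k\times k$ matrices, with all moments finite under every centred Gaussian law. Put $\hat K_0=K_0$ and
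\[
\hat K_l=\frac1{d_l}\sum_{j=1}^{d_l}H_l(z_{lj}),\qquad K_l=\E_{z\sim\N(0,K_{l-1})}H_l(z),
\]
where, given $\hat K_{l-1}$, the vectors $z_{l1},\dots,z_{ld_l}$ are independent with law $\N(0,\hat K_{l-1})$. Then $\{\hat K_l\notin B_\eta(K_l)\}$ is rare for every $l$ and every $\eta>0$. In particular, $\hat K_L\to K_L$ rapidly.
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. For $l\ge1$ write $K=K_{l-1}$, $H=H_l$ and $d=d_l$, and let $\Prob_A$ and $\E_A$ refer to conditioning on $\hat K_{l-1}=A$. By induction, it suffices to find $\eta'\in(0,\frac12]$ such that, for every integer $p\ge1$,
\[
\Prob_A\bigl(\hat K_l\notin B_\eta(K_l)\bigr)=O(d^{-p})\quad\text{uniformly in }A\in B_{\eta'}(K).
\]

Every $A\in B_{1/2}(K)$ has the same range $V$ as $K$. Thus $\N(0,A)$ has a density $f_A$ with respect to Lebesgue measure on $V$ (the unit mass if $V=\{0\}$), and $f_A(z)$ is continuous in $A$. Using $A\succeq K/2$ in the determinant and $A\preceq2K$ in the exponent, we get
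\begin{equation}\label{eq:dom}
0<f_A\le2^kf_{2K}\quad\text{on }V.
\end{equation}
Hence each moment of $H$ is bounded uniformly over $A\in B_{1/2}(K)$. By dominated convergence, $\E_AH\to K_l$ as $A\to K$ within this set.

Choose $\tau>0$ such that $2\tau\le\eta\lambda$ for every positive eigenvalue $\lambda$ of $K_l$. Then choose $\eta'\le\frac12$ such that $\|\E_AH-K_l\|\le\tau$ on $B_{\eta'}(K)$. Let $Y_j$ be a fixed entry of $H(z_{lj})-\E_AH$. In the expansion of $\E_A(\sum_jY_j)^{2p}$, a term vanishes if some index occurs exactly once. There remain $O(d^p)$ terms, each at most $\E_AY_1^{2p}$. Markov's inequality, applied to each entry, gives
\begin{equation}\label{eq:close}
\Prob_A\bigl(\|\hat K_l-K_l\|>2\tau\bigr)\le\Prob_A\bigl(\|\hat K_l-\E_AH\|>\tau\bigr)=O(d^{-p})
\end{equation}
uniformly on $B_{\eta'}(K)$.

If $K_lu=0$, then $\int_V(u^\top Hu)f_K=0$. Since $H\succeq0$ and $f_K>0$, we have $Hu=0$ almost everywhere on $V$, and so $\hat K_lu=0$ with $\Prob_A$-probability one. Taking $u$ in a basis of $\ker K_l$, we see that the symmetric matrix $\hat K_l-K_l$ almost surely vanishes on $\ker K_l$. When its norm is at most $2\tau$, it therefore lies between $-\eta K_l$ and $\eta K_l$, by the choice of $\tau$. Thus \eqref{eq:close} is the required bound.
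\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pcn}]
Under $\gamma$, given the earlier layers, the columns of $Z_l$ are independent with law $\N(0,\Psi_{l-1}\Psi_{l-1}^\top)$. By \eqref{eq:growth}, Lemma \ref{lem} applies to $\hat K_l=\Psi_l\Psi_l^\top$ with
\[
H_l(z)=s_l^2\,\psi(z)\psi(z)^\top+b_l^2\,\one\one^\top.
\]
So $\Lambda(\hat K)\to\Lambda(K_L)>0$ rapidly, and also in mean because $\Lambda\le\sigma^{-n}$. By \eqref{eq:density},
\begin{equation}\label{eq:r}
r\to1\text{ rapidly under }\gamma,\qquad r\le M:=2\sigma^{-n}/\Lambda(K_L)\ \text{ for large }\dmin.
\end{equation}

If $\phi\sim\gamma$, then $\phi^*\sim\gamma$ for every $\beta$. Hence $r(\phi)$ and $r(\phi^*)$ tend to one rapidly, uniformly in $\beta$, and so does \eqref{eq:acc}. If $\phi\sim\pi$, the probability of any event increases by a factor of at most $M$. This proves the theorem at every step of the stationary chain.

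Finally, $\gamma\le2\pi+\gamma|_{\{r<1/2\}}$ as measures, and the chain preserves $\pi$. After $t$ steps from $\gamma$, the law of the state is therefore at most $2\pi$ plus a measure of total mass $\gamma(r<\frac12)$. The event $\{r<\frac12\}$ is rare by \eqref{eq:r}, so the stationary bound extends to this chain, uniformly in $t$ and $\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pcnl}}\label{app:pcnl}

Put $\rho=(2-\delta)/(2+\delta)$, $\beta=\sqrt{8\delta}/(2+\delta)$ and $\kappa=\sqrt{\delta/2}<1$. Then $\rho=\sqrt{1-\beta^2}$, and \eqref{eq:pcnl} reads $\phi^*=\rho\phi+\beta(\xi+\kappa g(\phi))$. For $\phi\sim\gamma$, let $P$ and $Q$ be the laws of $(\phi,\phi^*)$ under the pCNL and pCN proposals, respectively. The law $Q$ is symmetric, and under it $\zeta=(\phi^*-\rho\phi)/\beta$ is standard Gaussian and independent of $\phi$. Passing to $P$ shifts the conditional mean of $\zeta$ by $\kappa g(\phi)$, so
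\[
R(\phi,\phi^*):=\frac{dP}{dQ}=\exp\Bigl(\kappa\langle g(\phi),\zeta\rangle-\frac{\kappa^2}{2}\|g(\phi)\|^2\Bigr),
\qquad
a(\phi^*\mid\phi)=\min\Bigl\{1,\frac{r(\phi^*)R(\phi^*,\phi)}{r(\phi)R(\phi,\phi^*)}\Bigr\}.
\]

We first work under $Q$. A dot denotes the chain-rule derivative at $\phi$ in the direction $\zeta$. Thus $\dot W_l$ is a block of $\zeta$, $\dot\Psi_0=0$, and
\[
\begin{pmatrix}Z_l\\ \dot Z_l\end{pmatrix}=J_{l-1}\begin{pmatrix}W_l\\ \dot W_l\end{pmatrix},
\qquad
J_l=\begin{pmatrix}\Psi_l&0\\ \dot\Psi_l&\Psi_l\end{pmatrix}.
\]
Given the earlier blocks of $\phi$ and $\zeta$, the columns $(z,\dot z)\in\R^{2n}$ on the left are independent with law $\N(0,J_{l-1}J_{l-1}^\top)$. Moreover, $J_lJ_l^\top$ is the average over these columns of $hh^\top$, where
\[
h=\begin{pmatrix}v&0\\ \dot v&v\end{pmatrix},\qquad
v=[\,s_l\psi(z),\ b_l\one\,],\qquad
\dot v=[\,s_l\psi'(z)\odot\dot z,\ 0\,]
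\]
and $\odot$ is the entrywise product. By H\"older's inequality, $hh^\top$ has all Gaussian moments. Lemma \ref{lem} with $k=2n$ shows that the block $\Psi_L\dot\Psi_L^\top$ of $J_LJ_L^\top$ tends rapidly to a constant. Replacing $\zeta$ by $-\zeta$ changes the sign of this block and preserves its law, so the constant is zero. Consequently
\[
\langle g(\phi),\zeta\rangle=\bigl\langle(\nabla\log\Lambda)(\hat K),\ \dot\Psi_L\Psi_L^\top+\Psi_L\dot\Psi_L^\top\bigr\rangle\longrightarrow0\quad\text{rapidly}.
\]
Given $\phi$, the left side has law $\N(0,\|g(\phi)\|^2)$. Hence $Q(|\langle g,\zeta\rangle|>\eta)\ge\frac14Q(\|g\|>\eta)$, and $\|g\|\to0$ rapidly as well. It follows that $R(\phi,\phi^*)\to1$ rapidly, and by the symmetry of $Q$ so does $R(\phi^*,\phi)$. With \eqref{eq:r}, this gives $a\to1$ rapidly under $Q$.

To pass to $P$, note that $\E_Q[R^2\mid\phi]=\exp(\kappa^2\|g(\phi)\|^2)$. For any event $E$, the Cauchy--Schwarz inequality gives
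\[
P(E)\le\gamma(\|g\|>1)+\sqrt{e\,Q(E)}.
\]
Events that are rare under $Q$ are thus rare under $P$, which settles the case $\phi\sim\gamma$. The passage to $\pi$ and to later iterations in Appendix \ref{app:main} used only \eqref{eq:r} and the invariance of $\pi$, so it applies unchanged. \qed

\subsection{Proof of Theorem \ref{thm:marginal}}\label{app:marginal}

The function $r$ depends only on $W$, and it is the density of the marginal posterior of $W$ with respect to its prior. The $W$-component of \eqref{eq:pcn} is the pCN proposal for $W$. The marginal chain is therefore the $W$-component of the full chain, with the same acceptance probabilities, and Theorem \ref{thm:pcn} applies. \qed

\section{Further justification of the hypotheses}\label{app:examples}

In both examples, take $n=m=L=1$, $X=1$, $y=0$, $\sigma=s_0=s_1=1$, $b_0=b_1=0$ and $d_1=d$. Then $D=3d+1$ and, writing $z_1,\dots,z_d$ for the first row of $W_1$,
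\[
\hat K=\frac1d\sum_{j=1}^d\psi(z_j)^2,\qquad\Lambda(\hat K)=(1+\hat K)^{-1/2}.
\]

\subsection{The current state}\label{app:state}

Let $\psi(x)=x$ and $\phi=0$. The current kernel is $0$, and the kernel of the pCN proposal tends in probability to $\beta^2$. Hence $a\to(1+\beta^2)^{-1/2}$, which is less than one for $\beta>0$. So Theorem \ref{thm:pcn} has no version that is valid at every state.

\subsection{The derivative of the activation}\label{app:derivative}

Let $\psi(x)=(2+\sin e^{x^4})^{1/2}$. This function is smooth and bounded, so it satisfies \eqref{eq:growth}. We show that, for every fixed $\delta\in(0,2)$, the mean pCNL acceptance probability at stationarity tends to zero.

Since $\hat K\le3$, differentiation in $z_j$ gives
\[
\|g(\phi)\|\ge\frac1{2d}\max_j|z_j|^3e^{z_j^4}\bigl|\cos e^{z_j^4}\bigr|.
\]
Put $x_d=(3\log d)^{1/4}$ and $S_d=\{x\in[x_d,x_d+1]:|\cos e^{x^4}|\ge\frac12\}$. Integration by parts shows that $\int_{x_d}^{x_d+1}\cos^2(e^{x^4})\,dx\to\frac12$, so $S_d$ has Lebesgue measure at least $\frac14-o(1)$. Its standard Gaussian measure is then at least $\exp(-O(\sqrt{\log d}))$, which exceeds $d^{-1/2}$ for large $d$. With $\gamma$-probability tending to one, some $z_j$ lies in $S_d$, and then $\|g(\phi)\|\ge d^2/4$. Also $\|\phi\|\le d$ and $\|\xi\|\le d$ with probability tending to one. By \eqref{eq:r}, these statements remain true for $\phi\sim\pi$.

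It follows from \eqref{eq:pcnl} that $\Prob(\|\phi^*\|\le d)\to0$ at stationarity. By detailed balance, $\E[a;\|\phi^*\|>d]=\E[a;\|\phi\|>d]$. Therefore
\[
\E\,a(\phi^*\mid\phi)\le\Prob(\|\phi^*\|\le d)+\pi(\|\phi\|>d)\longrightarrow0.
\]

\end{document}
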